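\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}

\title{\bf A short proof of the small-gain theorem for periodic stochastic feedback systems with multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
Dong, Zhang and Zheng studied time-periodic feedback systems on the nonnegative orthant with a stable cooperative linear part, diagonal linear noise, and a bounded monotone or anti-monotone feedback. Under a small-gain condition they proved that pull-back trajectories converge almost surely to a random periodic solution. We give a short proof of their theorem. The gap between the upper and lower pull-back limits of the output satisfies a linear inequality, and one expectation shows that it is zero. The proof applies to bounded Lipschitz feedback of small gain, monotone or not, and it gives one exceptional null set for all times and initial values.

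\section{Introduction}

A feedback loop is expected to be stable when a signal is attenuated on each passage around it. Small-gain theorems make this precise for deterministic systems; see \cite{JTP,DRW}, and \cite{AS} for monotone systems. Marcondes de Freitas and Sontag \cite{FS} carried the monotone theory over to random dynamical systems, and Jiang and Lv \cite{JL1,JL2} treated additive and multiplicative white noise. When the coefficients are periodic in time, random equilibria are replaced by random periodic solutions \cite{ZZ,FZZ}. Dong, Zhang and Zheng obtained the corresponding theorems for additive noise in \cite{DZZ1} and for multiplicative noise in \cite{DZZ}.

A typical model is the cyclic biochemical circuit
\[
dx_i=\bigl(-\alpha_ix_i+h_i(t,x_{i-1})\bigr)dt+\sigma_ix_i\,dW_t^i,\qquad i\in\mathbb{Z}/3\mathbb{Z},
\]
with $\alpha_i>0$ and $h$ periodic in $t$. If the loop is opened and $h$ is replaced by a bounded input $v$, the equation becomes linear and its pull-back limit $\K(v)$ is explicit. Closing the loop again amounts to solving $u=\K^h(u)$, where $\K^h(v)=h(\cdot,\K(v))$ is the gain operator. The general system is
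\begin{equation}\label{sde}
dX_t=\bigl(AX_t+h(t,X_t)\bigr)dt+\sum_{k=1}^d\sigma_kX_t\,dW_t^k,\qquad X_t\in\R_+^d .
\end{equation}
Here, as in \cite{DZZ}, $A$ is a $d\times d$ matrix, the $\sigma_k$ are diagonal matrices, $W$ is a two-sided Wiener process in $\R^d$, and $h:\R\times\R_+^d\to\R_+^d$ has period $T>0$ in $t$. Under five conditions recalled in Section 2, \cite[Theorem 4.3]{DZZ} states that $\K^h$ has a unique fixed point $u$, that $\K(u)$ is a random periodic solution, and that the solutions started at time $-nT$ converge to it almost surely. Our purpose is to prove this theorem simply.

The proof in \cite{DZZ}, like that in \cite{JL2}, builds a complete metric space of inputs and applies Banach's theorem. It then uses the monotonicity of $h$ to trap the output between iterates of $\K^h$, and finally passes from convergence in mean to pathwise statements. Two other methods are known for related equations. Feng, Liu and Zhao \cite[Theorem 2.4]{FLZ} combine a moment bound, Gronwall's inequality and a Cauchy argument; they assume mean-square dissipativity and obtain convergence in $L^2$. Lv \cite[Theorem 3.3]{Lv} dispenses with both monotonicity and boundedness of $h$ in the autonomous case. He uses pathwise Gronwall estimates, the ergodic theorem, temperedness estimates and an abstract criterion for random equilibria. His smallness condition involves the mean of a bound on the linear flow that is uniform in time, whereas that of \cite{DZZ} involves only means at fixed times.

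We argue as follows. Let $\overline u$ and $\underline u$ be the upper and lower pull-back limits of the output. They exist because $h$ is bounded. Asymptotically the state lies between $\K(\underline u)$ and $\K(\overline u)$. So if $\Lambda$ is a matrix of Lipschitz constants for $h$, then
\[
\overline u-\underline u\le\Lambda\,\K(\overline u-\underline u).
\]
When the gain is small, taking expectations gives $\overline u=\underline u$. This yields the almost sure convergence and the fixed point together. Apart from well-posedness and positivity of the equation, the only tools are dominated convergence, Tonelli's theorem and the independence of Wiener increments. No fixed point theorem, ergodic theorem or Cauchy argument is needed. On the other hand, the argument requires bounded $h$ and gives no rate of convergence.

The ingredients have precedents. Bounding the state by $\K(\underline u)$ and $\K(\overline u)$ is an idea of \cite{AS,FS} which also appears in \cite[Lemma 3.7]{JL2} and \cite[Lemma 3.2]{DZZ}. The use of independence comes from \cite[Lemma 4.1]{JL2} and \cite[Lemma 4.2]{DZZ}. Taking upper limits in a gain inequality, and measuring gain by a spectral radius, are familiar from deterministic theory \cite{JTP,DRW}. Our contribution is to apply the Lipschitz bound directly to the gap $\overline u-\underline u$, which makes the iteration of $\K^h$ unnecessary. We prove everything we need from these ideas.

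Section 2 contains the setting and the hypotheses. The inequality for the gap is proved in Section 3 and the theorem in Section 4. Section 5, which is not needed for the theorem, gives a sufficient condition that does not involve the noise and applies it to single-loop systems.

\medskip
\noindent Convention: Inequalities, absolute values $|\cdot|$, suprema and infima of vectors and matrices are taken \emph{entrywise}. The largest absolute value of an entry is denoted by $\|\cdot\|$. We allow the sample space to be replaced by a shift-invariant subset of full measure, and we often omit $\omega$.

\section{Preliminaries}

Let $(\Omega,\F,\PP)$ be the canonical two-sided Wiener space, with the measure-preserving shifts $\theta_t\omega=\omega(t+\cdot)-\omega(t)$. Let $\F_s^t$ be the completed $\sigma$-field generated by the increments of $W$ in $[s,t]$, and put $\F^t=\bigvee_{s\le t}\F_s^t$.

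Equation \eqref{sde} with $h=0$ generates a cocycle of invertible matrices $\Phi(t,\omega)$, continuous in $t\in\R$ \cite[Section 2.3]{A}. For $s\le t$ put
\[
\Psi(t,s,\omega)=\Phi(t-s,\theta_s\omega)=\Phi(t,\omega)\Phi(s,\omega)^{-1}.
\]
This matrix has the law of $\Phi(t-s)$. It is $\F_s^t$-measurable, hence independent of $\F^s$.

The hypotheses of \cite[Theorem 4.3]{DZZ} are the following.
\begin{itemize}
\item[\bf(A)] The off-diagonal entries of $A$ are nonnegative.
\item[\bf(L)] There are $\lambda>0$ and a positive process $R$ such that, for all $\omega$, we have $\|\Phi(t,\omega)\|\le R(t,\omega)e^{-\lambda t}$ for $t\ge0$, and
$\sup_{s\in\R}\{e^{-\gamma|s|}\sup_{t\ge0}R(t,\theta_s\omega)\}<\infty$ for $\gamma>0$.
\item[\bf(H)] $h\in C_b^1(\R\times\R_+^d,\R_+^d\setminus\{0\})$, and $h$ is order-preserving or order-reversing in $x$.
\item[\bf(R)] $R(t-s,\theta_s\cdot)$ is $\F_s^t$-measurable for $s\le t$, and $M:=\sup_{t\ge0}\E R(t)<\infty$.
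\item[\bf(H$_1$)] $Ld^2M<\lambda$, where $L=\max_{i,j}\sup_{t,x}|\partial h_i/\partial x_j|$.
\end{itemize}

Since the $\sigma_k$ are diagonal, (A) gives $\Psi(t,s)\ge0$ \cite[Proposition 6.2.2]{C}. From the other four hypotheses we keep only these consequences.
\begin{itemize}
\item[\bf(C1)] $h$ is continuous, $N:=\sup_{t,x}h(t,x)$ is finite, and there is a matrix $\Lambda\ge0$ with $|h(t,x)-h(t,y)|\le\Lambda|x-y|$ for all $t,x,y$.
\item[\bf(C2)] For all $t$ and $\omega$, $\Psi(t,s,\omega)\to0$ exponentially fast as $s\to-\infty$.
\item[\bf(C3)] The matrix $G:=\int_0^\infty\E\Phi(\tau)\,d\tau$ is finite, and $\Lambda G$ has spectral radius less than $1$.
\end{itemize}

\begin{pro}\label{hyp}
Conditions {\rm(L), (H), (R)} and {\rm(H$_1$)} imply {\rm(C1)--(C3)}.
\end{pro}

\begin{proof}
By the mean value theorem, (C1) holds with every entry of $\Lambda$ equal to $L$. Taking $\gamma=\lambda/2$ in (L) gives $\|\Psi(t,s,\omega)\|\le C(\omega)e^{\lambda|s|/2-\lambda(t-s)}$, whence (C2). Finally $\|G\|\le M/\lambda$, so each row of $|\Lambda G|$ has sum at most $Ld^2M/\lambda<1$.
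\end{proof}

\emph{Until the end of Section 4 we assume {\rm(A)} and {\rm(C1)--(C3)}.}

By variation of constants \cite[Chapter 3, Theorem 3.1]{Mao}, the solution $\varphi(t,s,\omega)x$ of \eqref{sde} started from $x\in\R_+^d$ at time $s$ is the unique continuous solution of
\begin{equation}\label{voc}
\varphi(t,s)x=\Psi(t,s)x+\int_s^t\Psi(t,r)\,h\bigl(r,\varphi(r,s)x\bigr)\,dr,\qquad t\ge s.
\end{equation}
For each $\omega$ this is a Volterra equation with a continuous kernel and a Lipschitz nonlinearity. Its Picard iterates stay in $\R_+^d$ and converge locally uniformly, so $\varphi(t,s)x$ is continuous in $(t,s,x)$ and $\F_s^t$-measurable. Uniqueness in \eqref{voc} and the periodicity of $h$ give
\begin{equation}\label{flow}
\varphi(t,r)\circ\varphi(r,s)=\varphi(t,s)\quad(s\le r\le t),\qquad
\varphi(t+T,s+T,\omega)=\varphi(t,s,\theta_T\omega).
\end{equation}

\begin{defi}[\cite{FZZ}]
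A measurable map $Y:\R\times\Omega\to\R_+^d$ is a \emph{random periodic solution} of period $T$ if, for almost every $\omega$ and all $s\le t$,
\[
\varphi(t,s,\omega)Y(s,\omega)=Y(t,\omega),\qquad Y(t+T,\omega)=Y(t,\theta_T\omega).
\]
\end{defi}

As in \cite{DZZ}, let $\M$ be the set of $(\F^t)$-progressively measurable processes $v:\R\times\Omega\to[0,N]$ with $v(t+T,\omega)=v(t,\theta_T\omega)$ for all $t,\omega$. Two such processes are identified if they agree almost surely at each time. For a bounded measurable input $v\ge0$ define
\[
\K(v)(t)=\int_{-\infty}^t\Psi(t,r)v(r)\,dr,\qquad \K^h(v)(t)=h\bigl(t,\K(v)(t)\bigr).
\]
The integral converges by (C2) and is continuous in $t$. The operator $\K$ is additive and order-preserving. For $v\in\M$ the process $\K(v)$ is adapted, and the substitution $r\mapsto r+T$ gives
\begin{equation}\label{per}
\K(v)(t+T,\omega)=\K(v)(t,\theta_T\omega).
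\end{equation}
Hence $\K^h$ maps $\M$ into itself.

\section{Measurability and asymptotic behavior}

The output of the trajectory started at $(s,x)$ is
\[
u_{s,x}(t)=h\bigl(t,\varphi(t,s)x\bigr)\quad\text{for }t\ge s,\qquad u_{s,x}(t)=0\quad\text{for }t<s.
\]
To treat all initial values at once, let $I_{n,k}=(-\infty,-n]\times[0,k]^d$ for positive integers $n,k$. For nonnegative vectors $f_{s,x}$ write
\[
\varlimsup f_{s,x}=\lim_{k\to\infty}\lim_{n\to\infty}\ \sup_{(s,x)\in I_{n,k}}f_{s,x},\qquad
\varliminf f_{s,x}=\lim_{k\to\infty}\lim_{n\to\infty}\ \inf_{(s,x)\in I_{n,k}}f_{s,x}.
\]
All these limits are monotone. The two quantities have a common finite value $c$ exactly when $f_{s,x}\to c$ as $s\to-\infty$, uniformly for $x$ in bounded sets. Define
\[
\overline u(t)=\varlimsup u_{s,x}(t),\qquad \underline u(t)=\varliminf u_{s,x}(t).
\]

\begin{lem}\label{meas}
The processes $\overline u$ and $\underline u$ belong to $\M$.
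\end{lem}

\begin{proof}
Each $u_{s,x}$ takes values in $[0,N]$ and is adapted and right-continuous, hence progressively measurable. Since $u_{s',x'}(t)\to u_{s,x}(t)$ as $s'\uparrow s$ and $x'\to x$, the suprema and infima may be taken over the rational points of $I_{n,k}$. Thus $\overline u$ and $\underline u$ are progressively measurable. By \eqref{flow}, $u_{s+T,x}(t+T,\omega)=u_{s,x}(t,\theta_T\omega)$. Shifting $s$ by $T$ does not change the limits in $n$, so the periodicity follows.
\end{proof}

\begin{lem}\label{gap}
For all $t$ and $\omega$,
\begin{gather}
\K(\underline u)(t)\le\varliminf\varphi(t,s)x\le\varlimsup\varphi(t,s)x\le\K(\overline u)(t),\label{state}\\
\overline u(t)-\underline u(t)\le\Lambda\,\K(\overline u-\underline u)(t).\label{output}
\end{gather}
\end{lem}

\begin{proof}
Let $n\ge-t$, and take all suprema and infima over $(s,x)\in I_{n,k}$. Equation \eqref{voc} reads $\varphi(t,s)x=\Psi(t,s)x+\K(u_{s,x})(t)$. Since $\Psi\ge0$,
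\[
\K(\inf u_{s,x})(t)\le\inf\varphi(t,s)x\le\sup\varphi(t,s)x\le\sup\Psi(t,s)x+\K(\sup u_{s,x})(t).
\]
Applying (C1) to each pair of trajectories indexed by $I_{n,k}$ gives
\[
\sup u_{s,x}(t)-\inf u_{s,x}(t)\le\Lambda\bigl(\sup\varphi(t,s)x-\inf\varphi(t,s)x\bigr).
\]
Let $n\to\infty$ and then $k\to\infty$. The term $\sup\Psi(t,s)x$ vanishes in the first limit by (C2). Both limits pass through $\K$ by dominated convergence, with majorant $\Psi(t,\cdot)N$. The first display therefore gives \eqref{state}. The second, combined with \eqref{state}, gives \eqref{output}.
\end{proof}

\section{Main results}

The small-gain condition enters only through the next lemma.

\begin{lem}\label{zero}
Let $D\in\M$, and suppose that for each $t$ we have $D(t)\le\Lambda\K(D)(t)$ almost surely. Then $D=0$ in $\M$, and almost surely $\K(D)(t)=0$ for all $t$.
\end{lem}

\begin{proof}
Put $m=\sup_t\E D(t)\in[0,N]$. Since $D(r)$ is $\F^r$-measurable, it is independent of $\Psi(t,r)$. By Tonelli's theorem,
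\[
\E D(t)\le\Lambda\int_{-\infty}^t\E\Phi(t-r)\,\E D(r)\,dr\le\Lambda Gm .
\]
Thus $m\le\Lambda Gm$. As $\Lambda G\ge0$, (C3) gives $m\le(\Lambda G)^jm\to0$, so $m=0$. Then $\E\int_\R D(r)\,dr=0$. Hence almost every path of $D$ vanishes at almost every time, and for such a path $\K(D)$ vanishes identically.
\end{proof}

\begin{thm}\label{main}
Assume {\rm(A), (L), (H), (R)} and {\rm(H$_1$)}, or more generally {\rm(A)} and {\rm(C1)--(C3)}. Then $\K^h$ has a unique fixed point $u$ in $\M$, and $Y=\K(u)$ is a random periodic solution of \eqref{sde} of period $T$. There is an event $\Omega_0$ of probability one on which
\begin{equation}\label{conv}
\lim_{s\to-\infty}\varphi(t,s)x=Y(t)\qquad\text{for all }t\in\R,\ x\in\R_+^d,
\end{equation}
uniformly for $x$ in bounded sets. If $h$ never takes the value $0$, as under {\rm(H)}, then $Y(t)\in\R_+^d\setminus\{0\}$ for all $t$ on $\Omega_0$.
\end{thm}

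Taking $s=-nT$ in \eqref{conv}, we recover all of \cite[Theorem 4.3]{DZZ}.

\begin{proof}
Put $u=\overline u$ and $Y=\K(u)$. By Lemma \ref{meas} and \eqref{output}, Lemma \ref{zero} applies to $D=\overline u-\underline u$. So $\K(\underline u)=\K(\overline u)$ at all times on an event $\Omega_0$ of probability one, and \eqref{state} gives \eqref{conv}.

On $\Omega_0$, \eqref{conv} and the continuity of $h$ give $u(t)=h(t,Y(t))$ for all $t$. Thus $u$ is a fixed point of $\K^h$. If $v\in\M$ is another, then for each $t$, almost surely,
\[
|u-v|(t)\le\Lambda\,|\K(u)-\K(v)|(t)\le\Lambda\,\K(|u-v|)(t).
\]
By Lemma \ref{zero}, $v=u$ in $\M$, and almost surely $\K(v)=Y$ at all times.

On $\Omega_0$, \eqref{flow}, \eqref{conv} and the continuity of $\varphi(t,s)$ give, for all $s\le t$,
\[
\varphi(t,s)Y(s)=\lim_{r\to-\infty}\varphi(t,s)\varphi(s,r)0=\lim_{r\to-\infty}\varphi(t,r)0=Y(t).
\]
Together with \eqref{per}, this shows that $Y$ is a random periodic solution.

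Finally, suppose that $h$ never vanishes. Since $\Psi(t,r)$ is invertible, on $\Omega_0$ the integrand $\Psi(t,r)h(r,Y(r))$ of $Y(t)$ is nonnegative and nonzero for every $r\le t$. Hence $Y(t)\ne0$.
\end{proof}

The uniformity in \eqref{conv} also gives uniqueness among all random periodic solutions, adapted or not.

\begin{cor}\label{uniq}
Under the assumptions of Theorem \ref{main}, every random periodic solution $Z$ of period $T$ almost surely coincides with $Y$ at all times.
\end{cor}

\begin{proof}
Each $Z(-nT)$ has the law of $Z(0)$. Therefore
\[
\PP\bigl(\|Z(-nT)\|\le k\text{ for infinitely many }n\bigr)\ge\PP\bigl(\|Z(0)\|\le k\bigr)\to1\qquad(k\to\infty).
\]
So almost surely $Z(-nT)$ has a bounded subsequence. Along it, \eqref{conv} gives $Z(t)=\varphi(t,-nT)Z(-nT)\to Y(t)$ for every $t$.
\end{proof}

\section{Examples}

Conditions (C2) and (C3) can be checked from the drift alone, without constructing the process $R$.

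\begin{pro}\label{drift}
Assume {\rm(A)} and {\rm(C1)}. Suppose that all eigenvalues of $A$ have negative real part and that $\Lambda A^{-1}$ has spectral radius less than $1$. Then the conclusions of Theorem \ref{main} and Corollary \ref{uniq} hold for every choice of the diagonal matrices $\sigma_k$.
\end{pro}

\begin{proof}
Taking expectations in the linear It\^o equation gives $\E\Phi(\tau)=e^{A\tau}$ for $\tau\ge0$. Hence $G=-A^{-1}$ and (C3) holds.

For (C2), put $S_j=\sup_{-j-1\le s\le-j}\Psi(-j,s)$ for integers $j\ge0$. Each $S_j$ has the law of $\sup_{0\le s\le1}\Phi(1)\Phi(s)^{-1}$. This matrix is integrable, because $\Phi$ and $\Phi^{-1}$ solve linear It\^o equations with constant coefficients, so their maximal norms on $[0,1]$ are square integrable. By independence, $\E[\Psi(0,-j)S_j]=e^{Aj}\,\E S_0$. For small $\gamma>0$ the series $\sum_je^{\gamma j}\Psi(0,-j)S_j$ therefore has finite mean, and it converges almost surely. Since
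\[
0\le\Phi(s)^{-1}=\Psi(0,s)\le\Psi(0,-j)S_j\qquad(-j-1\le s\le-j),
\]
almost surely $\Psi(t,s)=\Phi(t)\Phi(s)^{-1}=O(e^{\gamma s})$ as $s\to-\infty$, for every $t$. This event is shift-invariant, because $\Psi(t,s,\theta_a\omega)=\Psi(t+a,s+a,\omega)$. Restricting $\Omega$ to it gives (C2).
\end{proof}

\begin{exa}[Single-loop systems]
Let $\alpha_i>0$ and $\sigma_i\in\R$, and consider
\begin{equation}\label{loop}
\begin{cases}
dx_1=\bigl(-\alpha_1x_1+f(t,x_d)\bigr)dt+\sigma_1x_1\,dW_t^1,\\
dx_i=(x_{i-1}-\alpha_ix_i)\,dt+\sigma_ix_i\,dW_t^i,\qquad 2\le i\le d.
\end{cases}
\end{equation}
Assume that $f\ge0$ is bounded, continuous, $T$-periodic in $t$, and Lipschitz with constant $L$ in its second variable. The eigenvalues of $A$ are the numbers $-\alpha_i$. Take $\Lambda_{1d}=L$ and all other entries of $\Lambda$ zero. Only the first row of $\Lambda A^{-1}$ can be nonzero, so its spectral radius is $L\,|(A^{-1})_{d1}|=L/(\alpha_1\cdots\alpha_d)$. By Proposition \ref{drift}, if
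\begin{equation}\label{gain}
L<\alpha_1\cdots\alpha_d,
\end{equation}
then \eqref{loop} has a unique random periodic solution of period $T$, and almost surely it attracts all pull-back trajectories. Unlike the condition in \cite[Proposition 5.1]{DZZ}, \eqref{gain} does not involve the $\sigma_i$.

Equality cannot be allowed in \eqref{gain}. Indeed, if all $\sigma_i=0$ and $f(t,y)=\alpha_1\cdots\alpha_d\min\{\max\{y,1\},2\}$, there is an equilibrium with $x_d=y$ for every $y\in[1,2]$.
\end{exa}

\begin{exa}[Goodwin and Othmer--Tyson systems]
Let $p>1$, $K>2$ and $V,k_0>0$. The periodic Goodwin and Othmer--Tyson systems of \cite[Section 5]{DZZ} are \eqref{loop} with
\[
f(t,y)=\frac{V}{K+\sin t+y^p}\qquad\text{and}\qquad f(t,y)=\frac{k_0(1+y^p)}{K+\sin t+y^p},
\]
respectively. Since $y^{p-1}\le1+y^p\le K+\sin t+y^p$, we may take $L=pV/(K-1)$ in the first case and $L=pk_0$ in the second. Each system thus has a unique, globally pull-back attracting random periodic solution of period $2\pi$, for arbitrary noise intensities, provided that
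\[
pV<(K-1)\,\alpha_1\cdots\alpha_d\qquad\text{or}\qquad pk_0<\alpha_1\cdots\alpha_d,
\]
respectively.
\end{exa}

\end{document}
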